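\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip\emph{#1\/}: }{\hfill$\blacksquare$\par\smallskip}

\def\e{\varepsilon}
\def\wa{{\mathbf a}}
\def\wb{{\mathbf b}}
\def\wc{{\mathbf c}}
\def\w{{\mathbf w}}
\def\cE{{\mathcal E}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cR{{\mathcal R}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cV{{\mathcal V}}
\def\NN{{\mathbb N}}
\def\QQ{{\mathbb Q}}
\def\RR{{\mathbb R}}
\def\Nmin{N_{\min}}

\begin{document}

\title{On the Smallest Finite-State Encoders for \\ an Irreducible Constrained System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A main reason for seeking the Shannon cover of a constrained system is that it leads to encoders with few states. We study how few states an encoder can have. Fix an irreducible system of capacity $\log_2\lambda>0$, taken to be aperiodic in this summary; all constants depend on the system. We find algebraic numbers $\eta_1\le\eta_2\le\cdots$ such that the best lossless encoder with at most $N$ states and block length $q$ carries $\eta_N\lambda^q+O(N\kappa^q)$ messages per block, where $\kappa<\lambda$. If the capacity is irrational and $q$ exceeds a constant, the criterion is exact: a rate $p:q$ encoder with at most $N$ states exists if and only if $2^p\le\eta_N\lambda^q$. For large $N$, $\eta_N$ is the value of a packing problem of bounded dimension on the follower sets of the Shannon cover. If $\lambda$ has algebraic degree $d\ge2$, then $1-\eta_N$ is of order $N^{-d/(d-1)}$. For every achievable rate $p:q$, we also give a formula for the least number of states that is correct up to an additive constant. It follows that only $O(\log T)$ integers below $T$ occur as such minima. For one forbidden word over at least three symbols, $d$ equals the number of states of the Shannon cover.
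\end{abstract}

\section{Introduction}

Data written to a recording medium must usually be encoded first, so that the written sequence obeys a constraint. The standard device for this is a finite-state encoder, and the standard measure of its size is its number of states \cite{MSW,MRS}. Manada and Kashyap \cite{MK} were motivated by this measure when they determined the Shannon covers of irreducible systems with one forbidden word, and of certain systems with two. Here we take up the question behind their work: given the Shannon cover, how small can the encoder be?

We use the terminology of \cite{MRS,LM}. A \emph{constrained system} $\cS$ over a finite alphabet $\Sigma$ consists of the labels of the finite paths in a finite labeled graph; parallel edges are allowed. It is \emph{irreducible} if the graph can be taken strongly connected. It then has a unique smallest deterministic presentation $\cG$, its \emph{Shannon cover}. We write $\cV$ for the set of states of $\cG$, $\nu=|\cV|$, $A$ for its adjacency matrix, $\lambda$ for the spectral radius of $A$, and $h$ for its period. The \emph{follower set} $F(u)$ consists of the labels of the paths that start at $u\in\cV$. The \emph{capacity} of $\cS$ is $\log_2\lambda$.

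A \emph{$(q,n)$-encoder} for $\cS$ is a nonempty finite graph, with edges labeled by words in $\Sigma^q$, such that
\begin{itemize}
\item exactly $n$ edges leave each state;
\item the labels along any path concatenate to a word of $\cS$;
\item the graph is \emph{lossless}: distinct paths with the same initial and terminal states have distinct labels.
\end{itemize}
The $n$ edges at a state represent the $n$ possible messages. When $n=2^p$ with $p\ge1$, we speak of a \emph{rate $p:q$ encoder}. We call an encoder \emph{$(1,1)$-decodable} if the label of any path of three edges determines its middle edge. Such an encoder has a sliding-block decoder with one block of memory and one of look-ahead.

Let $\Nmin(q,n)$ be the least number of states of a $(q,n)$-encoder; one exists iff $n\le\lambda^q$. Let $M(q,N)$ be the largest $n$ for which $\Nmin(q,n)\le N$, or $0$ if there is none. An \emph{approximate eigenvector} is a nonzero $x\in\NN^{\cV}$ with $A^qx\ge nx$, where $\NN$ includes $0$. The lower bound of Marcus and Roth \cite{MR} and the state-splitting algorithm of Adler, Coppersmith and Hassner \cite{ACH} give
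\begin{equation}
\min_x\,\max_u x_u\ \le\ \Nmin(q,n)\ \le\ \min_x\,\sum_u x_u,
\label{classical}
\end{equation}
with $x$ ranging over the approximate eigenvectors. The two sides can differ by a factor of up to $\nu$.

Refinements of the lower bound appear in \cite{MR}, and state merging \cite{MSW} often improves the upper bound. Minimality is nevertheless established one example at a time; the recent paper \cite{New}, for instance, uses (\ref{classical}) and a clique test for one-state encoders. Optimal block codes go back to Freiman and Wyner \cite{FW}, and Chaichanavong and Marcus \cite{CM} optimized block-type-decodable encoders at large block lengths. The work closest to ours is that of Immink \emph{et al.}\ \cite{IKSA} and Cai and Immink \cite{CI}. They related efficiency to the number of states for a particular construction of runlength-limited codes, and found that the useful numbers of states are (generalized) Fibonacci numbers. We know of no published determination of $\Nmin$ for a general constraint, even an asymptotic one.

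Our results concern a fixed irreducible $\cS$ with $\lambda>1$. For $h=1$ they read as follows, with $d$ denoting the algebraic degree of $\lambda$.
\begin{itemize}
\item There are thresholds $\eta_N\in\QQ(\lambda)$ such that, if the capacity is irrational and $q\ge q_0(\cS)$, then
$$\Nmin(q,2^p)=\min\{N:\ \eta_N\ge 2^p/\lambda^q\}$$
for every achievable rate. For $N\ge N_0(\cS)$, the thresholds solve an explicit packing problem, and the optimum over all lossless encoders is attained by a $(1,1)$-decodable one (Theorem~\ref{exact_thm}).
\item The order of $\Nmin(q,n)$ is $(1-n/\lambda^q)^{-(1-1/d)}$. For $n=2^p$, putting suitable weights in the sum in (\ref{classical}) gives $\Nmin$ up to an additive constant (Theorem~\ref{additive_thm}).
\item The numbers $\Nmin(q,2^p)$ take only $O(\log T)$ values below $T$, and can be computed in time polynomial in $q$ (Corollaries~\ref{sparse_cor} and \ref{time_cor}).
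\end{itemize}
For $h>1$, the same holds on each residue class of $q$ modulo $h$, with $d$ the degree of $\lambda^q$, except that the exact criterion is asserted only for $N\ge h$.

The main difficulty is the converse, since a lossless encoder need not come from splitting and merging states. We attach to any encoder a graph for each state of $\cG$, and show that both the clique numbers and the fractional chromatic numbers of these graphs satisfy $A^qx\ge nx$. For a smallest encoder near capacity, the difference of these two vectors lies in a fixed finite set of rational vectors and is very close to a multiple of the Perron eigenvector. If $d\ge2$, it must be zero, and this turns the encoder into a packing.

Section~II describes the packing construction, and Section~III collects properties of approximate eigenvectors and encoders. Sections~IV and V determine the number of states, first up to an additive constant and then exactly. Section~VI returns to systems given by forbidden words.

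\section{The Packing Construction}

Throughout, $\cS$ is irreducible and $\lambda>1$. We fix $r\in\{1,\ldots,h\}$, and $q$ denotes a positive integer with $q\equiv r \pmod h$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $\cS$ unless a subscript indicates otherwise. We use the maximum norm $\|\cdot\|$.

For $\wa\in F(u)$, let $u\cdot\wa$ be the state reached from $u$ by reading $\wa$. The \emph{domain} of $\wa\in\cS$ is $D(\wa)=\{u:\wa\in F(u)\}$. The word $\wa$ is \emph{synchronizing} if $u\cdot\wa$ is the same state, denoted $\tau(\wa)$, for all $u\in D(\wa)$. For nonempty $J\subseteq\cV$, let $\cS_q(J)$ be the set of synchronizing words of length $q$ with domain $J$. Let $c_q(J,u)$ count those with $\tau(\wa)=u$.

\begin{lemma}
There are $\kappa\in(1,\lambda)$ and nonnegative $\beta(J,u)\in\QQ(\lambda)$ such that $\cS$ has $O(\kappa^q)$ non-synchronizing words of length $q$, and
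$$c_q(J,u)=\beta(J,u)\lambda^q+O(\kappa^q).$$
\label{count_lemma}
\end{lemma}

\begin{pf}
The Shannon cover has a synchronizing word \cite[Proposition~3.3.16]{LM}, and any word of $\cS$ containing it is synchronizing. Non-synchronizing words therefore label paths that avoid a fixed path of $\cG$. These correspond to paths in a proper subgraph of an irreducible higher edge graph, whose spectral radius is less than $\lambda$ \cite[Theorem~4.4.7]{LM}. This proves the first claim, for words of every length.

Form a graph on the nonempty subsets $J\subseteq\cV$, with an edge from $J$ to $J\cdot a$ for each symbol $a$ that can be read from every state of $J$. Let $\hat A$ be its adjacency matrix. The singletons form a copy of $\cG$ that no edge leaves, and paths avoiding the singletons have non-synchronizing labels. Thus $\hat A$ has the simple eigenvalues $\lambda\zeta$ with $\zeta^h=1$, and all its other eigenvalues have smaller modulus. After increasing $\kappa$,
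$$\hat A^q=\lambda^{q-r}\hat A^r\Pi+O(\kappa^q),$$
where $\Pi$ is the projection onto the kernel of $\hat A^h-\lambda^hI$ along its image. The entries of $\Pi$ lie in $\QQ(\lambda)$. The $(J,\{u\})$ entry of $\hat A^q$ is $\sum_{J'\supseteq J}c_q(J',u)+O(\kappa^q)$, so inclusion-exclusion completes the proof.
\end{pf}

Put $\rho=\kappa/\lambda<1$, and define
$$b_J(x)=\sum_u\beta(J,u)x_u,\qquad \alpha_u=\sum_J\beta(J,u).$$
Then $\alpha\cdot x=\sum_Jb_J(x)$, and
\begin{equation}
\sum_{\wa\in\cS_q(J)}x_{\tau(\wa)}=\lambda^q\big(b_J(x)+O(\rho^q\|x\|)\big).
\label{weight}
\end{equation}
Also $\lambda^{-q}A^q=P+O(\rho^q)$, where the matrix $P$ is given by $(Px)_u=\sum_{J\ni u}b_J(x)$.

The states of $\cG$ fall into $h$ cyclically ordered \emph{phases} \cite[Section~4.5]{LM}. By Perron-Frobenius theory, $P(u,u')>0$ exactly when $u'$ lies $r$ phases after $u$. In particular, every $\alpha_u$ is positive.

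We think of $b_J(x)$ as the size of region $J$ in the Venn diagram of the follower sets. An encoder state may serve a whole set $U$ of states of $\cG$. It then needs room inside all their follower sets, and two encoder states that serve a common $u$ must not overlap.

Formally, a \emph{type} is a nonempty set $U\subseteq\cV$. A \emph{$J$-pattern} is a possibly empty family $\cU$ of pairwise disjoint types contained in $J$. Choose $m_U\in\NN$ for each type, with $1\le\sum_Um_U\le N$, and put $x_u=\sum_{U\ni u}m_U$. Choose a real number $y(J,\cU)\ge0$ for each $J$ and each $J$-pattern $\cU$. The \emph{packing number} $\theta_N$ is the largest $\theta$ for which some such choice satisfies
\begin{align}
\sum_{\cU}y(J,\cU)&\le b_J(x) &&\text{for all }J,\label{pack1}\\
\sum_J\sum_{\cU\ni U}y(J,\cU)&\ge\theta\, m_U &&\text{for all }U.\label{pack2}
\end{align}
The number of variables does not depend on $N$. For fixed $(m_U)$, this is a linear program over $\QQ(\lambda)$. Clearly $\theta_N$ is nondecreasing in $N$.

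Using only singleton types shows that
\begin{equation}
\theta_N\ \ge\ \min_{u:\,x_u>0}\frac{(Px)_u}{x_u}
\label{singletons}
\end{equation}
for each nonzero $x\in\NN^\cV$ with $\sum_ux_u\le N$. Taking one state from each phase, we get $\theta_h>0$.

\begin{proposition}
There is a constant $C$ such that, whenever $1\le n\le\theta_N\lambda^q-CN\kappa^q$, there is a $(1,1)$-decodable $(q,n)$-encoder with at most $N$ states.
\label{construction_prop}
\end{proposition}

\begin{pf}
Take an optimal choice in (\ref{pack1}) and (\ref{pack2}). Create $m_U$ states of type $U$. Let $Z_u$ be the set of the $x_u$ states whose type contains $u$. Give each synchronizing word $\wa$ the weight $x_{\tau(\wa)}\le N$.

We can divide a set of words in prescribed proportions by laying them end to end as intervals, cutting, and discarding the words that are cut. Each part loses weight at most $2N$. By (\ref{weight}) and (\ref{pack1}), we can thus distribute $\cS_q(J)$ among the $J$-patterns so that $\cU$ receives weight at least $\lambda^qy(J,\cU)-O(N\kappa^q)$.

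For each type $U$ with $m_U>0$, collect the words given to patterns containing $U$, and divide them equally among the states of type $U$. By (\ref{pack2}), each state $s$ receives a set $C_s$ of weight at least $\theta_N\lambda^q-O(N\kappa^q)$. Draw an edge labeled $\wa$ from $s$ to $t$ for every $\wa\in C_s$ and $t\in Z_{\tau(\wa)}$. The out-degree of $s$ is the weight of $C_s$, so we may keep exactly $n$ edges at each state.

If $s\in Z_u$ and $\wa\in C_s$, then $\wa\in F(u)$, and the corresponding edges end in $Z_{u\cdot\wa}$. Hence all path labels lie in $\cS$. Distinct states of $Z_u$ have disjoint sets $C_s$: either they have the same type, or their types intersect and occur together in no pattern. So two consecutive labels $\wa,\wb$ determine the state between them, as the unique $s\in Z_{\tau(\wa)}$ with $\wb\in C_s$. This gives both losslessness and $(1,1)$-decodability.
\end{pf}

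\section{Some Useful Properties of Eigenvectors and Encoders}

From now on $1\le n\le\lambda^q$, and we write
$$\e=1-n/\lambda^q.$$
The matrices $A^q$ and $P$ are block diagonal, with irreducible blocks indexed by the same $\gcd(r,h)$ subsets of $\cV$. We call these subsets \emph{classes}. The restriction of a solution of $A^qx\ge nx$ to a class is again a solution. Vectors on a class are extended by zero when necessary.

For a class $W$, let $v$ and $\pi$ be the restrictions to $W$ of positive right and left eigenvectors of $A$, scaled so that $\pi\cdot v=1$. For $x\in\RR^W$, let $\Delta(x)$ be the distance from $x$ to the line $\RR v$.

\begin{lemma}
Let $x\in\RR^W$ be nonnegative.
\begin{itemize}
\item[(a)] If $A^qx\ge nx$, then $\|A^qx-nx\|\le C\e\lambda^q\|x\|$ and $\Delta(x)\le C\e\|x\|$.
\item[(b)] If $\Delta(x)\le c\e\|x\|$, then $A^qx\ge nx$.
\end{itemize}
\label{stability_lemma}
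\end{lemma}

\begin{pf}
Let $P_q$ be the block of $\lambda^{-q}A^q$ on $W$. Write $x=\xi v+z$ with $\xi=\pi\cdot x$. Then $\xi\asymp\|x\|$, $\pi\cdot z=0$ and $\|z\|\asymp\Delta(x)$. Set
$$g=P_qx-(1-\e)x=\e\xi v+P_qz-(1-\e)z.$$
The matrices $P_q$ are bounded and $v$ is positive, which proves (b).

In (a), we have $g\ge0$ and $\pi\cdot g=\e\xi$, so $\|g\|=O(\e\|x\|)$. Hence $(I-P_q)z=\e x-g$ has norm $O(\e\|x\|)$. The eigenvalue $1$ is simple for each $P_q$ and for their limit, all these matrices being irreducible. So the maps $I-P_q$ have uniformly bounded inverses on the hyperplane $\pi\cdot z=0$, and (a) follows.
\end{pf}

Let $d$ be the degree of $\lambda^q$ over $\QQ$. We need two classical facts \cite[Chapters~I and V]{Cas}. Suppose that $1,\gamma_1,\ldots,\gamma_{d-1}$ is a basis of a real number field, with $d\ge2$. By Perron's theorem, all integers $k\ne0$ and $k_1,\ldots,k_{d-1}$ satisfy
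\begin{equation}
\max_i|k\gamma_i-k_i|\ge c_\gamma|k|^{-1/(d-1)}
\label{perron}
\end{equation}
for some $c_\gamma>0$. By Dirichlet's theorem, for each $T>1$ there is a choice with $1\le k\le T$ that makes the left side at most $T^{-1/(d-1)}$.

\begin{lemma}
The degree $d$ depends only on $r$. If $d=1$, then $\RR v$ contains a positive integer vector. If $d\ge2$, then
\begin{itemize}
\item[(a)] $\Delta(x)\ge c\|x\|^{-1/(d-1)}$ for every nonzero integer vector $x$ on $W$;
\item[(b)] for each $T\ge1$, there is an $x\in\NN^W$ with $\|x\|\asymp T$ and $\Delta(x)=O(T^{-1/(d-1)})$.
\end{itemize}
\label{dioph_lemma}
\end{lemma}

\begin{pf}
Rescale $v$ so that one entry $v_{u_0}$ is $1$. Since $\lambda^q$ is a simple eigenvalue of the integer block of $A^q$ on $W$, the entries of $v$ lie in $\QQ(\lambda^q)$. Their rational span contains $1$ and is closed under multiplication by $\lambda^q$, so it equals $\QQ(\lambda^q)$. As $v$ does not depend on $q$, the first two claims follow.

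For $d\ge2$, choose a basis $\gamma=(1,\gamma_1,\ldots,\gamma_{d-1})$ among the entries of $v$. In (a), put $k=x_{u_0}$, so that $\|x-kv\|=O(\Delta(x))$. If $k=0$, this gives $\Delta(x)\ge c$. Otherwise apply (\ref{perron}).

In (b), we may assume that $T$ is large. There are a fixed integer matrix $R$ and a positive integer $j$ with $R\gamma=jv$. Take $k,k_i$ from Dirichlet's theorem. By (\ref{perron}), $k\asymp T$. The integer vector
$$R(k,k_1,\ldots,k_{d-1})^{\top}=jkv+O(T^{-1/(d-1)})$$
is positive and has the required properties.
\end{pf}

We shall also use Baker's theory of linear forms in logarithms, in the following special case of Matveev's theorem \cite{Mat}. Let $H$ denote the absolute logarithmic height. If $\gamma\in\QQ(\lambda)$ is positive, $2\le2^p\le\lambda^q$, and $\gamma\lambda^q\ne2^p$, then
\begin{equation}
|\gamma\lambda^q2^{-p}-1|\ \ge\ (2q)^{-C(1+H(\gamma))}.
\label{baker}
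\end{equation}

Now let $\cE$ be any $(q,n)$-encoder, with $N$ states. Call two states \emph{orthogonal} if no word, including the empty word, labels paths from both of them to a common state. Orthogonal states are distinct. Losslessness and the definition give the following rule.
\begin{itemize}
\item[$(*)$] If two distinct edges have the same label, and their initial states are equal or orthogonal, then their terminal states are orthogonal.
\end{itemize}
For $u\in\cV$, let $Q_u$ be the set of states of $\cE$ from which every path has its label in $F(u)$. An edge labeled $\wa$ that starts in $Q_u$ ends in $Q_{u\cdot\wa}$. Let $\Gamma_u$ be the undirected graph on $Q_u$ in which orthogonal states are adjacent.

Write $\omega_u$ for the clique number of $\Gamma_u$, and fix a clique $Z_u$ of that size. Write $\chi_u$ for its \emph{fractional chromatic number}. This is the least number for which there are sets $Y_{u,s}\subseteq[0,\chi_u)$, $s\in Q_u$, each a finite union of intervals of total length $1$, such that adjacent states have disjoint sets. We fix such sets. By linear programming duality \cite{SU}, $\chi_u$ is also the largest total weight of a nonnegative weighting of $Q_u$ that gives each independent set weight at most $1$. We have $\omega_u\le\chi_u\le|Q_u|$.

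The statement about $\omega$ in the next lemma is a form of the argument of Marcus and Roth \cite{MR}.

\begin{lemma}
The vector $\omega$ is nonzero, $A^q\omega\ge n\omega$, and $A^q\chi\ge n\chi$.
\label{vectors_lemma}
\end{lemma}

\begin{pf}
Choose a path of $\cE$ whose label $\wa$ minimizes the size of the nonempty set $D(\wa)\cdot\wa$. By minimality, the label of any continuation can be read from every $u$ in this set. So the path ends in $Q_u$ for each such $u$, and $\omega\ne0$.

Let $e_u(\wa)$ count the edges labeled $\wa$ that start in $Z_u$. By $(*)$, their terminal states are distinct and form a clique of $\Gamma_{u\cdot\wa}$. Thus
\begin{equation}
e_u(\wa)\le\omega_{u\cdot\wa},\qquad \sum_{\wa\in F(u)\cap\Sigma^q}e_u(\wa)=n\omega_u,
\label{edges}
\end{equation}
which gives $A^q\omega\ge n\omega$.

For $s\in Q_u$, define
\begin{equation}
X_{u,s}=\bigcup_{s\stackrel{\wa}{\longrightarrow}t}\{\wa\}\times Y_{u\cdot\wa,\,t},
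\label{Xsets}
\end{equation}
the union being over the edges at $s$. By $(*)$, this set has total length $n$, and orthogonal states have disjoint sets. All of them lie in the union of the intervals $\{\wa\}\times[0,\chi_{u\cdot\wa})$, $\wa\in F(u)\cap\Sigma^q$, whose total length is $(A^q\chi)_u$. Scaling by $1/n$ gives $\chi_u\le(A^q\chi)_u/n$.
\end{pf}

Given an encoder, we shall always choose a class $W$ on which $\omega$ is nonzero.

\begin{lemma}
Let $x$ be the restriction of $\omega$ to $W$. For each $J$, the number of edges of $\cE$ with labels in $\cS_q(J)$ is at least
$$\lambda^q\big(b_J(x)-O((\e+\rho^q)N)\big).$$
\label{edge_lemma}
\end{lemma}

\begin{pf}
If $J\not\subseteq W$, then $b_J(x)=0$. Otherwise choose $u\in J$. By (\ref{edges}), the differences $x_{u\cdot\wa}-e_u(\wa)$ are nonnegative, and their sum is $(A^qx-nx)_u$. This is $O(\e N\lambda^q)$ by Lemma~\ref{stability_lemma}. Now sum $e_u(\wa)$ over $\cS_q(J)$ and use (\ref{weight}).
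\end{pf}

\section{The Number of States up to an Additive Constant}

Define
$$\Phi(q,n)=\min\{\alpha\cdot x:\ 0\ne x\in\NN^\cV,\ A^qx\ge nx\}.$$
Since $\alpha$ is positive, any minimizing vector is supported on a single class.

\begin{theorem}
Let $\cS$ be irreducible with $\lambda>1$. For all $q\equiv r\pmod h$ and $1\le n\le\lambda^q$,
\begin{itemize}
\item[(a)] $\Nmin(q,n)\asymp\Phi(q,n)\asymp\e^{-(1-1/d)}$, the last expression being read as $1$ when $d=1$;
\item[(b)] $\Nmin(q,n)=\Phi(q,n)+O(1+\rho^q\Phi(q,n))$;
\item[(c)] if $n=2^p$, then $\Nmin(q,n)=\Phi(q,n)+O(1)$.
\end{itemize}
\label{additive_thm}
\end{theorem}

\begin{pf}
(a) The relation $\Nmin\asymp\Phi$ follows from (\ref{classical}). If $d=1$, a fixed positive integer multiple of $v$ shows that $\Phi=O(1)$. Let $d\ge2$. By Lemmas~\ref{stability_lemma}(a) and \ref{dioph_lemma}(a), an approximate eigenvector on a class satisfies
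$$c\|x\|^{-1/(d-1)}\le\Delta(x)\le C\e\|x\|,$$
which is the lower bound. For the upper bound, apply Lemmas~\ref{dioph_lemma}(b) and \ref{stability_lemma}(b), with $T$ a large constant multiple of $\e^{-(1-1/d)}$. We note the consequence $\e\Phi=O(1)$.

(b) Take an encoder with $N=\Nmin(q,n)$ states. It has $nN\le\lambda^qN$ edges. Summing Lemma~\ref{edge_lemma} over $J$ gives
$$N\ge\alpha\cdot x-O((\e+\rho^q)N)\ge\Phi-O(1+\rho^q\Phi).$$

For the reverse inequality, we may assume $\e\le1/2$, since otherwise both sides are bounded. Let $x$ attain $\Phi$. We split all states at once, as in the stethering method of \cite{AMR}, but arrange for most of the new states to be shared.

A \emph{slot} of $u\in\cV$ is a pair $(\wa,i)$ with $\wa\in F(u)\cap\Sigma^q$ and $1\le i\le x_{u\cdot\wa}$. There are at least $nx_u$ of them. For each $J$, divide the pairs $(\wa,i)$ with $\wa\in\cS_q(J)$ and $1\le i\le x_{\tau(\wa)}$ into \emph{shared blocks} of size $n$, leaving fewer than $n$ over. These blocks consist of slots of every $u\in J$.

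For each $u$, form a list of $x_u$ disjoint sets of $n$ slots of $u$. Use as many shared blocks as possible, and complete the list with \emph{private blocks} made from the remaining slots. The listed blocks are the states of the encoder, a shared block being a single state however many lists it is in. For each slot $(\wa,i)$ of a block in the list of $u$, draw an edge labeled $\wa$ from that block to the $i$th block in the list of $u\cdot\wa$. For a shared block, this edge does not depend on $u$ and is drawn once.

A path with label $\wb$ that starts in the list of $u$ has $\wb\in F(u)$ and ends in the list of $u\cdot\wb$. Given $u$, the label and the terminal state, we can recover the slot used by the last edge. This slot lies in only one block of the preceding list, so we recover the last edge. Continuing backwards shows that the graph is lossless.

By (\ref{weight}), the number of shared blocks is at most
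$$\frac{\alpha\cdot x+O(\rho^q\|x\|)}{1-\e}=\Phi+O(1+\rho^q\Phi).$$
At most $2^\nu n+O(\kappa^q\|x\|)$ slots of any $u$ lie outside shared blocks. So there are $O(1+\rho^q\Phi)$ private blocks, and (b) follows.

(c) If $\e=0$, then $d=1$ and $\Phi=O(1)$. Otherwise, (\ref{baker}) with $\gamma=1$ gives
\begin{equation}
\e\ge(2q)^{-C},\qquad\text{and hence}\qquad\Phi\le(2q)^{O(1)}.
\label{poly}
\end{equation}
In both cases $\rho^q\Phi=O(1)$.
\end{pf}

The theorem shows that the scarcity of useful state counts seen in \cite{IKSA,CI} holds for every irreducible constraint, even when all lossless encoders are allowed.

\begin{corollary}
As $p:q$ ranges over all achievable rates, $\Nmin(q,2^p)$ takes $O(\log T)$ values in $[1,T]$, for $T\ge2$. If the capacity is irrational and $\lambda$ is not an integer, the number of values is $\asymp\log T$ for large $T$.
\label{sparse_cor}
\end{corollary}

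\begin{pf}
Fix $r$ and a class. We may assume $d\ge2$, as the values are bounded otherwise. Consider the vectors $x$ on this class that attain $\Phi(q,n)$ for some $q,n$ and have $T\le\|x\|\le2T$. By Theorem~\ref{additive_thm}(a) and Lemma~\ref{stability_lemma}(a), they satisfy $\Delta(x)=O(T^{-1/(d-1)})$. So does the difference of any two. By Lemma~\ref{dioph_lemma}(a), distinct ones are at distance at least $cT$, so there are $O(1)$ of them. Summing over dyadic ranges and using Theorem~\ref{additive_thm}(c) proves the first claim.

For the second, take $r=1$, so that $d\ge2$. The numbers $2^p/\lambda^q$ are dense in $(0,1)$. By Theorem~\ref{additive_thm}(a), every interval $[T,CT]$ with $T$ large contains a value.
\end{pf}

\section{The Exact Number of States}

We now remove the additive constant. The following is our main result.

\begin{theorem}
Let $\cS$ be irreducible with $\lambda>1$, and let $q$ range over a residue class modulo $h$. There are numbers $0\le\eta_1\le\eta_2\le\cdots\le1$ in $\QQ(\lambda)$, and constants $N_0,q_0$, with the following properties.
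\begin{itemize}
\item[(a)] $M(q,N)=\eta_N\lambda^q+O(N\kappa^q)$, uniformly in $q$ and $N$.
\item[(b)] $\eta_N=\theta_N$ for all $N\ge N_0$.
\item[(c)] If $d\ge2$, then $1-\eta_N\asymp N^{-d/(d-1)}$. If $d=1$, then $\eta_N=1$ for $N\ge N_0$.
\item[(d)] Suppose that $\log_2\lambda$ is irrational. For all $q\ge q_0$, $p\ge1$ and $N\ge h$, a rate $p:q$ encoder with at most $N$ states exists if and only if
$$2^p\le\eta_N\lambda^q.$$
If also $N\ge N_0$, it can be taken $(1,1)$-decodable.
\end{itemize}
\label{exact_thm}
\end{theorem}

The proof uses three lemmas. The first defines $\eta_N$, by a finite optimization whose size grows with $N$.

\begin{lemma}
For each $N$, there is an $\eta_N\in\QQ(\lambda)$ such that $M(q,N)=\eta_N\lambda^q+O_N(\kappa^q)$.
\label{fixed_lemma}
\end{lemma}

\begin{pf}
A \emph{scheme} consists of a set $Q=\{1,\ldots,N'\}$ with $1\le N'\le N$, subsets $Q_u$ $(u\in\cV)$ covering $Q$, and a set $\cR$ of $Q\times Q$ zero-one matrices that is closed under ordinary matrix multiplication. There are finitely many schemes. For a partial map $f$ from $\cV$ to $\cV$, call $R\in\cR$ \emph{admissible} for $f$ if $R(s,t)=1$ and $s\in Q_u$ imply that $f(u)$ is defined and $t\in Q_{f(u)}$.

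Assign to some of the words $\wa\in\cS\cap\Sigma^q$ a matrix admissible for $u\mapsto u\cdot\wa$, and use it as the adjacency matrix of the edges labeled $\wa$. The resulting graph is lossless, and its path labels lie in $\cS$. Conversely, in any encoder the union of the sets $Q_u$ of Section~III is nonempty, and no edge leaves it. The encoder on this union arises from a scheme in the way just described.

Let $c_q(f)$ count the words of $\cS\cap\Sigma^q$ that induce $f$. Then $M(q,N)$ is the maximum, over all schemes, of the largest integer $n$ satisfying
\begin{align*}
\sum_Rz(f,R)&\le c_q(f)&&\text{for all }f,\\
\sum_{f,R}z(f,R)\sum_tR(s,t)&\ge n&&\text{for all }s\in Q,
\end{align*}
with variables $z(f,R)\in\NN$ indexed by the admissible pairs.

Rounding down shows that allowing real variables changes the optimum by $O_N(1)$. By duality, the real optimum is the minimum of finitely many rational linear forms in the $c_q(f)$. The claim now follows from Lemma~\ref{count_lemma}.
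\end{pf}

The next lemma is the central step. It is where the irrationality of the Perron direction is used.

\begin{lemma}
Let $d\ge2$. There is a constant $\delta\in(0,1]$ with the following property. If $\cE$ is a $(q,n)$-encoder with $N=\Nmin(q,n)$ states and $(\e+\rho^q)N\le\delta$, then $\chi_u=\omega_u$ for all $u\in W$.
\label{rigid_lemma}
\end{lemma}

\begin{pf}
Let $x$ and $x'$ be the restrictions of $\omega$ and $\chi$ to $W$. Until the last paragraph, we use only $(\e+\rho^q)N\le1$, so the constants do not depend on $\delta$.

We first show that the clique $Z_u$ misses only boundedly many states of $Q_u$. An edge with label in $\cS_q(J)$, where $u\notin J$, cannot start in $Q_u$. Summing Lemma~\ref{edge_lemma} over these $J$, and using $n\le\lambda^q$, we obtain
$$N-|Q_u|\ \ge\ \alpha\cdot x-(Px)_u-O(1).$$
By Lemma~\ref{stability_lemma}(a), $(Px)_u=x_u+O(1)$. By Theorem~\ref{additive_thm}(a) and (b), $N\le\Phi+O(1)\le\alpha\cdot x+O(1)$. Therefore $|Q_u|-x_u\le B$ for a constant integer $B$. In particular,
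$$0\le x'_u-x_u\le B.$$

Next we bound the denominator of $x'_u$. Group the vertices of $Z_u$ according to their neighbors in $Q_u\setminus Z_u$, and let each vertex outside $Z_u$ form its own group. There are at most $B'=2^B+B$ groups. Any permutation within a group is an automorphism of $\Gamma_u$. By averaging, some optimal weighting in the dual description of $\chi_u$ is constant on groups.

An independent set contains at most one vertex of each group. Hence $\chi_u$ is the value of a bounded linear program with at most $B'$ nonnegative variables, a zero-one constraint matrix, right sides equal to $1$, and an integer objective function. By Cramer's rule, $\chi_u$ is rational with denominator at most $B'!$.

It follows that $x'-x$ belongs to a finite set of rational vectors that depends only on $\cS$. By Lemma~\ref{dioph_lemma}(a), $\Delta$ is bounded away from zero on the nonzero members of this set. On the other hand, Lemmas~\ref{vectors_lemma} and \ref{stability_lemma}(a) give
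$$\Delta(x'-x)\le\Delta(x')+\Delta(x)=O(\e N)=O(\delta).$$
For small enough $\delta$, this forces $x'=x$.
\end{pf}

\begin{lemma}
Under the hypotheses of Lemma~\ref{rigid_lemma},
$$n\le\theta_N\lambda^q+O(N\kappa^q).$$
\label{converse_lemma}
\end{lemma}

\begin{pf}
For a state $s$, put $U(s)=\{u\in W:s\in Z_u\}$. Let $m_U$ count the states with $U(s)=U\ne\emptyset$. Then $1\le\sum_Um_U\le N$, and the vector $x$ given by $x_u=\sum_{U\ni u}m_U$ is the restriction of $\omega$ to $W$.

Let $\Omega_J$ be the union of the intervals $\{\wa\}\times[0,x_{\tau(\wa)})$ over $\wa\in\cS_q(J)$. For $u\in U(s)$, let $X_s$ be the part of the set $X_{u,s}$ in (\ref{Xsets}) that comes from synchronizing labels. It does not depend on the choice of $u$. By Lemma~\ref{rigid_lemma}, it is contained in $\bigcup_J\Omega_J$. Any word labels at most $N$ edges at $s$, so $X_s$ has length at least $n-O(N\kappa^q)$.

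If $s\ne s'$ and $U(s)$ meets $U(s')$, then $s$ and $s'$ lie in a common clique $Z_u$, so $X_s$ and $X_{s'}$ are disjoint. If $X_s$ meets $\Omega_J$, then $U(s)\subseteq J$. Thus, for each point of $\Omega_J$, the types of the states whose sets contain that point are distinct and form a $J$-pattern.

Let $\lambda^qy(J,\cU)$ be the length of the part of $\Omega_J$ with pattern $\cU$. Then (\ref{pack2}) holds with $\theta=n/\lambda^q-O(N\rho^q)$. By (\ref{weight}), (\ref{pack1}) holds up to an error $O(N\rho^q)$. Decreasing the $y(J,\cU)$ by a total of $O(N\rho^q)$ removes this error. It costs a further $O(N\rho^q)$ in $\theta$, because each nonzero $m_U$ is at least $1$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{exact_thm}]
Take $\eta_N$ from Lemma~\ref{fixed_lemma}. These numbers are nondecreasing and lie in $[0,1]$. Proposition~\ref{construction_prop} gives
\begin{equation}
M(q,N)\ge\theta_N\lambda^q-O(N\kappa^q),\qquad\text{so}\qquad\eta_N\ge\theta_N.
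\label{achieve}
\end{equation}
Part (a) holds for any bounded range of $N$ by Lemma~\ref{fixed_lemma}. We prove (a)--(c) in two cases, and then turn to (d).

\underline{\emph{Case $d=1$}}. Let $x$ be a positive integer vector in $\RR v$. Since $Px=x$, (\ref{singletons}) and (\ref{achieve}) give $\theta_N=\eta_N=1$ for $N\ge\sum_ux_u$. For these $N$, (a) follows from (\ref{achieve}) and $M(q,N)\le\lambda^q$.

\underline{\emph{Case $d\ge2$}}. Apply Theorem~\ref{additive_thm}(a) with $n=M(q,N)$ and with $n=M(q,N)+1$. This gives
\begin{align*}
1-M(q,N)/\lambda^q&\ge cN^{-d/(d-1)},\\
1-(M(q,N)+1)/\lambda^q&\le CN^{-d/(d-1)},
\end{align*}
each inequality being trivial if its $n$ is outside $[1,\lambda^q]$. Letting $q\to\infty$ proves (c).

As $d/(d-1)>1$, we can choose $N_0$ so that $(1-\eta_N)N<\delta/2$ for all $N\ge N_0$. Fix such an $N$, and let $n=M(q,N)$ and $\e=1-n/\lambda^q$. We claim that
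\begin{equation}
\e N\le\delta/2\quad\Longrightarrow\quad n\le\theta_N\lambda^q+O(N\kappa^q).
\label{claim}
\end{equation}
If $\rho^qN>\delta/2$, this holds because $n\le\lambda^q=O(N\kappa^q)$. Otherwise, Lemma~\ref{converse_lemma} applies to a smallest $(q,n)$-encoder, which has $N'\le N$ states, and $\theta_{N'}\le\theta_N$.

The hypothesis of (\ref{claim}) holds for all large $q$. Hence $\eta_N\le\theta_N$, which proves (b). For any $q$ at which the hypothesis fails, $\e>1-\eta_N$, and so $n<\eta_N\lambda^q$. Together with (\ref{claim}) and (\ref{achieve}), this proves (a).

\underline{\emph{Part (d)}}. If $2^p>\lambda^q$, both conditions fail. So let $\xi=2^p/\lambda^q<1$; equality is excluded by irrationality. By (\ref{poly}) and (c), there is an $N_1=q^{O(1)}$ with $N_1\ge\max(N_0,h)$ and $\eta_{N_1}\ge\xi$. By monotonicity, it suffices to treat $h\le N\le N_1$. For these $N$, we have $\eta_N\ge\theta_h>0$.

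For $N\ge N_0$, part (b) expresses $\eta_N$ as the value of a linear program of bounded size, with coefficients in $\QQ(\lambda)$ of height $O(\log2N)$. By Cramer's rule,
$$H(\eta_N)=O(\log q).$$
This also holds for the finitely many $N<N_0$.

In contrast, $H(\xi)\ge cq$. To see this, suppose first that $\lambda$ has a conjugate $\lambda'$ of different modulus. The quotient of $\xi$ by its corresponding conjugate is $(\lambda'/\lambda)^q$, so $2H(\xi)\ge qH(\lambda'/\lambda)$, and $H(\lambda'/\lambda)>0$. If there is no such conjugate, taking the norm shows that $\lambda^j$ is an integer, where $j$ is the degree of $\lambda$. This integer is not a power of $2$, so $\xi^j$ is a rational number with denominator at least $3^q$.

Thus $\eta_N\ne\xi$ for large $q$. We obtain
$$|\eta_N\lambda^q-2^p|\ \ge\ \lambda^q\exp(-O(\log^2q)),$$
directly if $\xi\le\theta_h/2$, and from (\ref{baker}) with $\gamma=\eta_N$ otherwise. For $q$ beyond a constant $q_0$, this exceeds the error terms $O(N_1\kappa^q)$ in (a) and in Proposition~\ref{construction_prop}. The first comparison gives the criterion. The second, with (b), gives the decodable encoder.
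\end{pf}

\begin{corollary}
For each fixed irreducible $\cS$ with $\lambda>1$, the number $\Nmin(q,2^p)$, where $2^p\le\lambda^q$, can be computed in time polynomial in $q$.
\label{time_cor}
\end{corollary}

\begin{pf}
For fixed $N$, the integer programs in Lemma~\ref{fixed_lemma} have a bounded number of variables. Their data $c_q(f)$ have $O(q)$ bits and are found by recursion on the word length. So $M(q,N)$ is computable in polynomial time by Lenstra's algorithm \cite{Len}. This settles the case of rational capacity, where $\e$ is zero or bounded away from zero, and $\Nmin$ is therefore bounded.

For irrational capacity, there are finitely many inputs with $q<q_0$, and the same method tests each $N<\max(N_0,h)$. For larger $N$, we compare $\theta_N$ with $2^p/\lambda^q$. By (\ref{poly}), only $q^{O(1)}$ vectors $(m_U)$ need be tried. Each gives a linear program of bounded size over the fixed field $\QQ(\lambda)$.
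\end{pf}

\section{The Case of Finitely Many Forbidden Words}

Let $\cS_\cF$ be the system of words that contain no member of a finite set $\cF$. Let $\ell(\w)$ denote the length of $\w$, let $\ell_{\max}$ be the greatest length in $\cF$, and put $L=1+\sum_{\w\in\cF}(\ell(\w)-1)$. The construction of Crochemore, Mignosi and Restivo \cite{CMR,MK} shows that $\nu\le L$. In this setting, the argument of Section~IV has a version with an explicit error term.

\begin{proposition}
Let $\cS_\cF$ be irreducible, let $q\ge\ell_{\max}-1$, and let $1\le n\le\lambda^q$. Then every $\wa\in\cS_\cF\cap\Sigma^q$ is synchronizing. Let $\Psi$ be the minimum of $\frac1n\sum_{\wa}y_{\wa}$ over nonzero $x\in\NN^\cV$ and integers $0\le y_\wa\le x_{\tau(\wa)}$, indexed by these words, such that $\sum_{\wa\in F(u)}y_\wa\ge nx_u$ for all $u$. Then
$$\Psi\le\Nmin(q,n)\le\Psi+\nu L.$$
\end{proposition}

\begin{pf}
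For each $u$, fix a synchronizing word $\wb_u$ with $\tau(\wb_u)=u$, so that $F(u)=\{\wc:\wb_u\wc\in\cS_\cF\}$. If $\wa\in F(u)$ has length $q$, then $F(u\cdot\wa)=\{\wc:\wa\wc\in\cS_\cF\}$. Distinct states of the Shannon cover have distinct follower sets, so $\wa$ is synchronizing. Moreover, $D(\wa)$ is determined by the longest prefix of $\wa$ that is a proper suffix of a forbidden word. So there are at most $L$ domains.

Given an encoder, take $x=\omega$, and let $y_\wa$ be the smaller of $x_{\tau(\wa)}$ and the number of edges labeled $\wa$. By (\ref{edges}), this choice is feasible, which gives the lower bound. For the upper bound, run the construction in Theorem~\ref{additive_thm}(b) with only the slots $(\wa,i)$ for which $i\le y_\wa$. It produces at most $\Psi$ shared blocks, and at most $L$ private blocks for each $u$.
\end{pf}

Since $d\le\nu$, Theorem~\ref{additive_thm}(a) gives $\Nmin=O(\e^{-(1-1/\nu)})$ for $\e>0$. In this sense, a small Shannon cover does guarantee small encoders. For one forbidden word, the size of the cover gives the exponent exactly.

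\begin{theorem}
Let $|\Sigma|\ge3$ and $\cF=\{\w\}$, where $\ell=\ell(\w)\ge2$. Then $h=1$, the capacity is irrational, and $d=\nu=\ell$. Consequently, the criterion of Theorem~\ref{exact_thm}(d) holds for all $q\ge q_0$ and all $N\ge1$, and
$$1-\eta_N\asymp N^{-\ell/(\ell-1)},\qquad\Nmin(q,n)\asymp\e^{-(\ell-1)/\ell}.$$
\end{theorem}

\begin{pf}
By \cite[Sections~III and IV]{MK}, $\cS_\cF$ is irreducible, and the states of its Shannon cover are the $\ell$ proper prefixes of $\w$. The empty prefix has a loop, so $h=1$.

Let $k=|\Sigma|$. Let $\phi(z)=\sum_i z^{i-1}$, where $i\in\{1,\ldots,\ell\}$ runs over the lengths of the words that are both prefixes and suffixes of $\w$. Guibas and Odlyzko \cite{GO} showed that
$$\sum_{j\ge0}|\cS_\cF\cap\Sigma^j|\,z^{-j}=\frac{z\phi(z)}{g(z)},\qquad g(z)=(z-k)\phi(z)+1.$$
So $\lambda$ is a root of the monic polynomial $g$, which has degree $\ell$. We show that $g$ is irreducible by the method used for Cohn's criterion \cite{BFO}.

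Since $\phi$ is monic and nonconstant with coefficients $0$ and $1$, we have $|\phi(z)|>1$ for $|z|>2$, and also for $z=2$. Thus $|\phi|>1$ on the closed disk $|z-k|\le1$. By Rouch\'e's theorem, $g$ has exactly one root in this disk. If $g$ were a product of two nonconstant monic integer polynomials, one factor would have all its roots outside the disk. Its value at $k$ would have modulus greater than $1$, contradicting $g(k)=1$.

Hence $\lambda$ has degree $\ell$. By Lemma~\ref{dioph_lemma}, so does every $\lambda^q$. In particular, no $\lambda^q$ is a power of $2$.
\end{pf}

We give two examples. For the binary system with $\cF=\{11\}$, the number $\lambda$ is the golden ratio, and the two follower sets are nested. Lemma~\ref{vectors_lemma} gives the upper bound, and a packing with two nested types gives the lower bound, in
$$\eta_N=\theta_N=\max_{1\le i\le N,\ 0\le j\le i}\ \frac{\lambda i+j}{\sqrt5\,\max(i,\lambda j)}.$$
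Thus $\eta_1\approx0.724$, $\eta_2=\eta_3=\eta_4\approx0.947$ and $\eta_5\approx0.992$. Since $2^9/\lambda^{13}\approx0.983$, this agrees with the five-state rate $9:13$ code of \cite{IKSA}.

For $\Sigma=\{a,b,c\}$ and $\cF=\{aaa,bbb,ccc\}$, we have $\lambda=1+\sqrt3$. Scale $v$ so that $\alpha\cdot v=1$. By symmetry, its entries at the states $aa,bb,cc$ are $2/3$, and so those at $a,b,c$ are $\lambda/3$. By Lemma~\ref{stability_lemma} and Theorem~\ref{additive_thm}, as $\e\to0$ the two bounds in (\ref{classical}) are asymptotic to $(\lambda/3)\Nmin\approx0.91\,\Nmin$ and $(2+\lambda)\Nmin\approx4.73\,\Nmin$. So neither is asymptotically tight.

Two questions remain open. We have not shown that $\eta_N=\theta_N$ for $N<N_0$, where we have only the larger optimization of Lemma~\ref{fixed_lemma}. Also, our $q_0$ comes from (\ref{baker}) and is very large, and we do not know how early the exact criterion takes effect.

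\end{document}
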